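# Positive Definiteness off Sets of Small Density and a Taylor's Formula with Optimal Error Exponents in Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^n\to\mathbb R^m$ be of class $C^{k,1}$, $k\ge1$, and let $D^{k+1}f$ lie in a closed convex set $K$ outside a set of upper density $\varepsilon<1$ at $x$. We prove a Taylor's formula for $f(x+u)$ with top coefficient in $K$ and error at most $(c\,\omega\,\varepsilon^{2/(n+1)}+o(1))|u|^{k+1}$, where $\omega$ is the diameter of the $(k+1)$th order subdifferential at $x$. The exponent becomes $(k+1)/(n+k)$ if $D^kf$ is directionally differentiable at $x$. Consequently, the positive definiteness required in high-order sufficient conditions for sharp Pareto minima may fail on a set of small positive density. For $n\ge2$, both exponents, their $L^q$ analogues, and the orders of the admissible densities are optimal.

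## 1. Introduction

Hiriart-Urruty, Strodiot, and Nguyen [1] expressed the Taylor remainder of a $C^{1,1}$ function through its generalized Hessian, and Luc [2] treated real $C^{k,1}$ functions. For a $C^{k,1}$ mapping $f:\mathbb R^n\to\mathbb R^m$, He and Zhang [3, Theorem 2] proved that

$$f(x+u)=\sum_{i=0}^k\frac{D^if(x)(u^i)}{i!}+\frac{A(u^{k+1})}{(k+1)!}\quad\text{for some }A\in\operatorname{clco}\bigcup_{0<t<1}\partial^{k+1}f(x+tu).\tag{1}$$

Extending work of Zheng and Yang [4], they deduced that $\bar x$ is a sharp local Pareto solution if a multiplier annihilates the lower derivatives and every element of $\partial^{k+1}f(\bar x)$ is positive definite [3, Theorem 6].

At order two, Clarke's subdifferential has since been replaced by the symmetric and limiting subdifferentials [5–7]. These still record all limits of Hessians at nearby smooth points, so one sequence of bad points defeats a positive definiteness test. Other constructions use difference quotients at the base point [8–11], and some of them characterize sharp minima. They do not address how much control of $D^{k+1}f$ is needed. Expansions at points where the top derivative approaches a single value in the mean go back to Calderón and Zygmund [12]. For a recent treatment of differentiability through densities, see [13].

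In this paper, we determine how the formula degrades when $D^{k+1}f$ leaves a prescribed closed convex set $K$. Let $\Delta$ be the asymptotic $L^q$ mean of $\operatorname{dist}(D^{k+1}f,K)$ at $x$, and let $\omega=\operatorname{diam}\partial^{k+1}f(x)$. For $k\ge1$ and $1\le q<\infty$, we show that, as $u\to0$, the coefficient $A$ can be chosen with

$$\operatorname{dist}(A,K)\le c\,(\Delta+\omega^{1-\theta}\Delta^\theta)+o(1),\qquad \theta=\frac{sq}{sq+n-1}.$$

Here $s=2$ in general, whatever the order $k$, and $s=k+1$ if $D^kf$ is directionally differentiable at $x$. The case $\Delta=0$ already gives (1), with a smaller subdifferential and no closure. For $s=2$, we prove a nonasymptotic version that does not require $D^kf$ to be Lipschitz when $k\ge2$.

In the sufficient condition of [3], positive definiteness with modulus $\eta$ may therefore fail on any set of upper density at most $c_0(\eta/L)^{(n+1)/2}$, where $L=\max\{\eta,\omega\}$. For $n\ge2$, we show that all these exponents are optimal. To our knowledge, the estimates for $\Delta>0$ and their optimality are new. The device of mollifying with a variable radius and applying Jensen's inequality to $\operatorname{dist}(\cdot,K)$ is known from truncation theory [14, 15].

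Section 2 fixes notation. Section 3 proves the Taylor's formulas, and Section 4 derives the optimality conditions. Section 5 constructs the extremal examples.

## 2. Preliminaries

Throughout, $k\ge1$ and $d=k+1$. Vectors carry Euclidean norms and multilinear mappings carry operator norms. The letter $c$ denotes positive constants that depend only on $n$ and $k$ and may change from line to line. We write $\operatorname{av}_Bh$ for the mean of $h$ over $B$, and

$$\Theta(E,x)=\limsup_{r\downarrow0}\frac{|E\cap B(x,r)|}{|B(x,r)|}$$

for the upper density of a measurable set $E$.

Let $C\subset\mathbb R^m$ be a closed convex cone with dual cone $C^+$, and put $[w]_+=\operatorname{dist}(w,-C)$. If $[f(x)-f(\bar x)]_+\ge\eta|x-\bar x|^d$ for some $\eta>0$ and all feasible $x$ near $\bar x$, we call $\bar x$ a *sharp local Pareto solution*. No other nearby feasible point then satisfies $f(x)\in f(\bar x)-C$.

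A mapping is of class $C^{k,1}$ if $D^kf$ exists and is locally Lipschitz. Its subdifferential $\partial^df(x)$ is the convex hull of all limits of $D^df(y)$ as $y\to x$ through points where this derivative exists. It is a nonempty compact set, and

$$\operatorname{dist}(D^df(y),\partial^df(x))\to0\quad(y\to x).\tag{2}$$

Its diameter is denoted by $\omega$.

**Definition 1.** Let $M>0$. A mapping $f\in C^{1,1}\cap W^{d,1}$ on $B(x,r)$ is *$M$-admissible* if the means $\operatorname{av}_{B(x,\tau)}\|D^df\|$, $0<\tau\le r$, are bounded and there is a polynomial $P$ of degree at most $d$ such that $g(y)=f(x+y)-P(y)$ satisfies

$$g(0)=0,\qquad Dg(0)=0,\qquad \|D^2g(y)\|\le M|y|^{d-2}\quad\text{a.e.}\tag{3}$$

We denote by $T_x$ the part of $P$ of degree at most $k$, and put

$$R_x(u)=d!\,\big(f(x+u)-T_x(u)\big).$$

Since $|g(y)|\le M|y|^d$, the polynomial $T_x$ does not depend on the choice of $P$.

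**Lemma 2.** *(i) If $f$ is $C^{k,1}$ near $x$ and $M>\omega$, then $f$ is $M$-admissible on a small ball about $x$, and $T_x$ is its Taylor polynomial of degree $k$.*

*(ii) Let $k\ge2$, $1\le p<\infty$, and $p>n/(k-1)$. If $f\in W^{d,p}(B(x,r))$ and $\operatorname{av}_{B(x,\tau)}\|D^df\|^p\le L^p$ for all $\tau\le r$, then the continuous representative of $f$ is $c_pL$-admissible, where $c_p$ depends only on $n,k,p$.*

*Proof.* (i) Fix $A\in\partial^df(x)$, and let $P$ be the Taylor polynomial of degree $k$ plus $A(y^d)/d!$. By (2), $\|D^dg\|\le M$ a.e. near $0$. Since $D^ig(0)=0$ for $i\le k$, integration gives (3).

(ii) Put $r_j=2^{-j}r$. The Poincaré inequality and the embedding $W^{d,p}\subset C^2$ give polynomials $P_j$ of degree at most $k$ with

$$\sup_{B(0,r_j)}\|D^i(f(x+\cdot)-P_j)\|\le c_pLr_j^{d-i},\qquad i=0,1,2.$$

The coefficients of degree $i$ of $P_j-P_{j+1}$ are therefore $O(Lr_j^{d-i})$ for every $i\le k$. Hence $P_j$ converges to a polynomial $P$, and the displayed estimates hold for $P$ with a larger constant. This gives (3). □

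From now on, $K$ is a nonempty closed convex set of symmetric $d$-linear mappings from $(\mathbb R^n)^d$ to $\mathbb R^m$, and $K(u^d)=\{A(u^d):A\in K\}$. For $1\le q<\infty$, define

$$\Delta_q(K,r)=\sup_{0<\tau\le r}\Big(\operatorname{av}_{B(x,\tau)}\operatorname{dist}(D^df,K)^q\Big)^{1/q},\qquad \Delta_q(K)=\lim_{r\downarrow0}\Delta_q(K,r),$$

$$e(K)=\limsup_{u\to0}|u|^{-d}\operatorname{dist}\big(R_x(u),K(u^d)\big).$$

For $u\ne0$, every $w\in\mathbb R^m$ equals $B(u^d)$ for a symmetric $B$ of norm $|w|/|u|^d$. Thus $f(x+u)=T_x(u)+A_u(u^d)/d!$ holds with $\operatorname{dist}(A_u,K)\le e(K)+o(1)$.

We also need an elementary inequality. If $a,\Delta\ge0$, $s\ge1$, and $\theta=sq/(sq+n-1)$, then

$$\inf_{0<\rho\le1}\big(a\rho^s+\rho^{(1-n)/q}\Delta\big)\le2\big(\Delta+a^{1-\theta}\Delta^\theta\big),\tag{4}$$

with $0^0=1$. Indeed, let $\rho\to0$ if $\Delta=0$, take $\rho=(\Delta/a)^{\theta/s}$ if $0<\Delta<a$, and take $\rho=1$ otherwise.

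## 3. A Stable Taylor's Formula in Terms of a Convex Set of Derivatives

We first show that the remainder is close to a mean of $D^df$ over a thin conical region.

**Lemma 3.** *For $u\ne0$ and $0<\rho\le1$, there is a probability measure $\mu=\mu_{u,\rho}$ on $B(x,3|u|)$ such that*

$$\int h\,\mathrm d\mu\le c\rho^{1-n}\sup_{0<\tau\le3|u|}\operatorname{av}_{B(x,\tau)}h\tag{5}$$

*for every measurable $h\ge0$, and*

$$\Big|R_x(u)-\Big(\int D^df\,\mathrm d\mu\Big)(u^d)\Big|\le cM\rho^2|u|^d\tag{6}$$

*for every $f$ that is $M$-admissible on $B(x,3|u|)$.*

*Proof.* Replacing $f$ by $|u|^{-d}f(x+|u|\,\cdot)$, we may assume that $x=0$ and $|u|=1$. Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. On $[0,1]$, put

$$\zeta_0=\zeta,\qquad \zeta_j(t)=\zeta(2^jt)-\zeta(2^{j-1}t)\ \ (j\ge1),\qquad \kappa_j(t)=d\,(1-t)^k\zeta_j(t).$$

Each $\kappa_j$ is nonnegative, vanishes outside $[2^{-j-1},2^{1-j}]$, and satisfies $|\kappa_j^{(d)}|\le c2^{jd}$. Moreover, $\sum_j\int_0^1\kappa_j=1$. With $\sigma_j=\rho2^{-j}$, define

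$$\int h\,\mathrm d\mu=\sum_{j\ge0}\int_0^1\kappa_j(t)\operatorname{av}_{B(tu,\sigma_j)}h\ \mathrm dt.$$

The balls that contribute to the $j$th term lie in $B_j=B(0,3\cdot2^{-j})$. A given point belongs to $B(tu,\sigma_j)$ for a set of $t$ of length at most $2\sigma_j$. Hence the $j$th term is at most

$$c\sigma_j^{1-n}\int_{B_j}h\le c\rho^{1-n}2^{-j}\operatorname{av}_{B_j}h.$$

Summation proves (5). In particular, $D^df$ is $\mu$-integrable.

The contributions of $P$ to the two terms in (6) cancel. It remains to compare $d!\,g(u)$ with $\int D^dg(u^d)\,\mathrm d\mu$. For continuous $\psi:[0,1]\to\mathbb R^m$, put

$$L_j\psi=d!\,\zeta_j(1)\psi(1)+(-1)^d\int_0^1\kappa_j^{(d)}\psi\,\mathrm dt.$$

If $\psi\in C^d$, integration by parts gives $L_j\psi=\int_0^1\kappa_j\psi^{(d)}\,\mathrm dt$.

Let $\varphi(t)=g(tu)$. Then

$$\sum_{j\le J}L_j\varphi=d!\,g(u)+(-1)^d\int_0^1\big(d\,(1-t)^k\zeta(2^Jt)\big)^{(d)}\varphi(t)\,\mathrm dt.$$

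The integrand vanishes for $t>2^{-J}$, and it is bounded by $cM$ because $|\varphi(t)|\le Mt^d$. Thus $\sum_jL_j\varphi=d!\,g(u)$.

Next let $\psi_j(t)=\operatorname{av}_{B(tu,\sigma_j)}g$. Since $g\in W^{d,1}$, this function is $C^d$, and

$$\sum_jL_j\psi_j=\int D^dg(u^d)\,\mathrm d\mu.$$

Linear functions have mean zero over balls centered at the origin. Hence (3) gives, for $t\le\min\{1,2^{1-j}\}$,

$$|\psi_j(t)-\varphi(t)|\le\sigma_j^2\,M(3\cdot2^{-j})^{d-2}\le cM\rho^22^{-jd}.$$

Since $\zeta_j(1)=0$ for $j\ge1$, it follows that $|L_j(\psi_j-\varphi)|\le cM\rho^22^{-j}$ for all $j$. Summation proves (6). □

**Theorem 4.** *Let $f$ be $M$-admissible on $B(x,r)$, let $1\le q<\infty$, and put $\Delta=\Delta_q(K,r)$ and $\theta=2q/(2q+n-1)$. Then*

$$\operatorname{dist}\big(R_x(u),K(u^d)\big)\le c\,\big(\Delta+M^{1-\theta}\Delta^\theta\big)|u|^d\qquad\text{for }|u|\le r/3.\tag{7}$$

*Proof.* We may assume that $u\ne0$ and $\Delta<\infty$. Put $A=\int D^df\,\mathrm d\mu_{u,\rho}$. Jensen's inequality and (5) give

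$$\operatorname{dist}(A,K)\le\Big(\int\operatorname{dist}(D^df,K)^q\,\mathrm d\mu_{u,\rho}\Big)^{1/q}\le c\rho^{(1-n)/q}\Delta.$$

Combine this with (6) and apply (4) with $s=2$. □

For $C^{k,1}$ mappings we obtain the following result. The case $s=d$ needs a different argument.

**Theorem 5.** *Let $f$ be $C^{k,1}$ near $x$. Put $s=2$, or put $s=d$ if $D^kf$ has one-sided directional derivatives at $x$ in all directions. Then, for $1\le q<\infty$,*

$$e(K)\le c\,\big(\Delta_q(K)+\omega^{1-\theta}\Delta_q(K)^\theta\big),\qquad\theta=\frac{sq}{sq+n-1}.\tag{8}$$

*In particular, if $D^df\in K$ a.e. near $x$ outside a set $E$ with $\Theta(E,x)\le\varepsilon<1$, then*

$$e(K)\le c\,\omega\,\varepsilon^{s/(s+n-1)}.\tag{9}$$

*Proof.* For $s=2$, apply Theorem 4 and Lemma 2(i), and let $r\downarrow0$ and $M\downarrow\omega$.

Now suppose that $D^kf$ is directionally differentiable at $x$, and put $f_r(y)=r^{-d}(f(x+ry)-T_x(ry))$. The mappings

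$$D^kf_r(y)=\frac{D^kf(x+ry)-D^kf(x)}r$$

converge pointwise as $r\downarrow0$ and are equi-Lipschitz on bounded sets. Also, $D^if_r(0)=0$ for $i\le k$. Therefore $f_r$ converges in $C^k_{\rm loc}$ to a $C^{k,1}$ mapping $h$ that is positively homogeneous of degree $d$.

The derivatives $D^df_r=D^df(x+r\,\cdot)$ converge weak* to $D^dh$ on bounded sets. Weak lower semicontinuity of convex integrals, together with (2), gives

$$D^dh\in\partial^df(x)\ \text{ a.e.},\qquad \operatorname{av}_{B(0,2)}\operatorname{dist}(D^dh,K)^q\le\Delta_q(K)^q.$$

Fix a unit vector $u$ and $0<\rho\le1$. The set $\{ty:0<t\le1,\ |y-u|<\rho\}$ lies in $B(0,2)$ and has measure at least $\rho^{n-1}/c$. It therefore contains a point $ty$ at which $A=D^dh(ty)$ exists, belongs to $\partial^df(x)$, and satisfies

$$\operatorname{dist}(A,K)\le c\rho^{(1-n)/q}\Delta_q(K).$$

By homogeneity, $D^dh(y)$ also exists and equals $A$.

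Euler's identity, applied successively to $D^kh,\dots,h$, gives $D^ih(y)(w^i)=A(y^{d-i},w^i)/(d-i)!$. By the binomial theorem,

$$\sum_{i=0}^d\frac1{i!}D^ih(y)\big((u-y)^i\big)=\frac1{d!}A(u^d).$$

Since $\|D^dh-A\|\le\omega$ a.e., the left side differs from $h(u)$ by at most $\omega\rho^d/d!$. Consequently,

$$\operatorname{dist}\big(d!\,h(u),K(u^d)\big)\le\omega\rho^d+c\rho^{(1-n)/q}\Delta_q(K).$$

Now (8) follows from (4) and the uniform convergence of $f_r$ on the unit sphere.

Under the last hypothesis, $D^df\in K$ on a set of positive measure in every ball about $x$. Hence $K$ meets $\partial^df(x)$, and (2) gives $\Delta_1(K)\le\omega\varepsilon$. Taking $q=1$ proves (9). □

To recover (1), let $\mathcal E(x)$ be the set of all $A$ such that $\{y:\|D^df(y)-A\|<\delta\}$ has positive upper density at $x$ for every $\delta>0$. This is a closed subset of $\partial^df(x)$. A finite covering argument shows that it is nonempty and that $\{y:\operatorname{dist}(D^df(y),\mathcal E(x))\ge\delta\}$ has density zero at $x$ for every $\delta>0$. Thus the compact convex set

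$$\partial_e^df(x):=\operatorname{co}\mathcal E(x)\subset\partial^df(x)$$

satisfies $\Delta_1(\partial^d_ef(x))=0$.

**Corollary 6.** *Let $f:\mathbb R^n\to\mathbb R^m$ be $C^{k,1}$. Then $e(\partial_e^df(x))=0$ at every $x$. Moreover, for all $x,u$, there are $t_j\in(0,1)$, $A_j\in\partial_e^df(x+t_ju)$, and $\lambda_j\ge0$ with $\sum_{j=0}^m\lambda_j=1$, such that*

$$f(x+u)=T_x(u)+\frac1{d!}\sum_{j=0}^m\lambda_jA_j(u^d).$$

*Proof.* The first assertion follows from (8). Put $\varphi(t)=f(x+tu)$. At every $t$ where $\varphi^{(k)}$ is differentiable, the first assertion gives

$$\varphi^{(d)}(t)=\lim_{\tau\downarrow0}\tau^{-d}R_{x+tu}(\tau u)\in\partial_e^df(x+tu)(u^d).$$

Furthermore, $R_x(u)=\int_0^1d\,(1-t)^k\varphi^{(d)}(t)\,\mathrm dt$. The mean of an integrable random vector with values in a set $S\subset\mathbb R^m$ belongs to $\operatorname{co}S$ [16]. Carathéodory's theorem finishes the proof. □

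## 4. Positive Definiteness off a Set of Small Density and Optimality Conditions

Let $V\subset\mathbb R^n$ be a cone containing $0$. We minimize $f$ with respect to $C$ over $\bar x+V$. The unconstrained problem corresponds to $V=\mathbb R^n$.

**Theorem 7.** *There is $c_0=c_0(n,k)\in(0,1)$ with the following property. Let $f$ and $s$ be as in Theorem 5 with $x=\bar x$. Let $\eta>0$ and $L\ge\max\{\eta,\omega\}$, and let $E$ satisfy*

$$\Theta(E,\bar x)\le c_0\,(\eta/L)^{(n+s-1)/s}.\tag{10}$$

*(i) Let $c^*\in C^+$ with $|c^*|=1$. Suppose that $\langle c^*,T_{\bar x}(u)-f(\bar x)\rangle\ge0$ for small $u\in V$, and that*

$$\langle c^*,D^df(y)(v^d)\rangle\ge\eta|v|^d\quad\text{for all }v\in V$$

*at a.e. $y\notin E$ near $\bar x$. Then $\bar x$ is a sharp local Pareto solution, and*

$$[f(\bar x+u)-f(\bar x)]_+\ge\frac{\eta}{2\,d!}|u|^d\quad\text{for small }u\in V.\tag{11}$$

*(ii) Let $\mathbb B$ be the closed unit ball of $\mathbb R^m$. Suppose that $T_{\bar x}(u)-f(\bar x)\in C$ for small $u\in V$, and that*

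$$D^df(y)(v^d)+\eta|v|^d\,\mathbb B\subset C\quad\text{for all }v\in V$$

*at a.e. $y\notin E$ near $\bar x$. Then $\bar x$ is a local ideal solution: $f(\bar x+u)-f(\bar x)\in C$ for small $u\in V$.*

*Proof.* In each case, let $K$ be the set of all symmetric $d$-linear mappings that satisfy the condition imposed on $D^df(y)$. It is closed and convex, and it is nonempty because $\Theta(E,\bar x)<1$. By (9) and (10), $e(K)<\eta/2$ if $c_0$ is small enough. For each small $u$, there is thus $A\in K$ with $|R_{\bar x}(u)-A(u^d)|\le\eta|u|^d/2$.

In case (i), this gives

$$\langle c^*,f(\bar x+u)-f(\bar x)\rangle\ge\frac{\eta}{2\,d!}|u|^d\quad\text{for small }u\in V.$$

Since $[w]_+\ge\langle c^*,w\rangle$ for all $w$, (11) follows. In case (ii), it gives $R_{\bar x}(u)\in C$ for small $u\in V$, and we add $T_{\bar x}(u)-f(\bar x)$ to $R_{\bar x}(u)/d!$. □

If every element of $\partial^df(\bar x)$ is positive definite with respect to $C$, compactness and (2) give both conditions on $D^df$ with $E=\emptyset$ and some $\eta>0$. Hence Theorem 7 contains [3, Theorems 6 and 8]. The next example shows that it applies to more functions.

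**Example 8.** Let $k$ be odd, $m=1$, and $C=\mathbb R_+$. Choose $\psi\in C_c^\infty(B(0,1))$ equal to $-2|y|^d$ near $0$. For $0<\sigma_j\le2^{-j-2}$, put

$$f(y)=|y|^d+\sum_{j\ge1}\sigma_j^d\,\psi\Big(\frac{y-2^{-j}e_1}{\sigma_j}\Big).$$

The summands have disjoint supports, $f$ is $C^{k,1}$, and $\partial^df(0)$ contains the negative definite mapping $-D^d|y|^d$.

If $\sigma_j=4^{-j-1}$, then $\partial_e^df(0)=\{D^d|y|^d\}$, so Corollary 6 uses a strictly smaller set than [3]. If $\sigma_j=\sigma2^{-j}$, then even $\partial_e^df(0)$ contains $-D^d|y|^d$. However, the union of the supports has upper density at most $c\sigma^n$ at $0$, and $\omega$ is bounded independently of $\sigma$. Theorem 7 therefore applies for small $\sigma$.

The means in Lemma 3 also give a condition that is both necessary and sufficient.

**Proposition 9.** *Let $f$ be $C^{k,1}$ near $\bar x$, let $c$ be the constant in (6), and put $A_{u,\rho}=\int D^df\,\mathrm d\mu_{u,\rho}$. Then $\bar x$ is a sharp local Pareto solution of the unconstrained problem if and only if, for some $\rho\in(0,1]$,*

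$$\liminf_{u\to0}|u|^{-d}\Big[T_{\bar x}(u)-f(\bar x)+\frac1{d!}A_{u,\rho}(u^d)\Big]_+>c\,\omega\rho^2.$$

*Proof.* The function $[\cdot]_+$ is $1$-Lipschitz. By (6) and Lemma 2(i), the left side differs by at most $c\omega\rho^2$ from $\sigma:=\liminf_{u\to0}|u|^{-d}[f(\bar x+u)-f(\bar x)]_+$, or both are infinite. The condition thus implies $\sigma>0$. Conversely, if $\sigma>0$, it holds whenever $2c\omega\rho^2<\sigma$. □

## 5. Optimality of the Exponents for $C^{k,1}$ Functions

In this section, $n\ge2$, $m=1$, and $x=0$. We take $V=\mathbb R^n$ if $k$ is odd. If $k$ is even, there are no positive definite forms of degree $d$, and we take $V=\mathbb R_+e_1$.

**Theorem 10.** *Let $s\in\{2,d\}$. There are $\gamma,\rho_0>0$, depending only on $n$ and $k$, such that the following holds for $0<\rho\le\rho_0$ and*

$$K_\rho=\{A:\ A(v^d)\ge\gamma\rho^s|v|^d\ \text{ for all }v\in V\}.$$

*There are $C^{k,1}$ functions $f_1,f_2:\mathbb R^n\to\mathbb R$ such that:*

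*(a) for $f=f_1$ and $f=f_2$, the derivatives of order $0,\dots,k$ vanish at $0$, $D^kf$ is $c$-Lipschitz near $0$, and $\liminf_{t\downarrow0}t^{-d}f(te_1)\le-\gamma\rho^s$;*

*(b) $D^df_1\in K_\rho$ outside a set of upper density at most $c\rho^{s+n-1}$ at $0$;*

*(c) $f_2$ satisfies $\Delta_q(K_\rho)\le c\rho^{s+(n-1)/q}$ for all $1\le q<\infty$.*

*If $s=d$, both $D^kf_1$ and $D^kf_2$ can be taken directionally differentiable at $0$.*

*Proof.* Write $y=(y_1,z)$ and $v=(a,b)$ with $z,b\in\mathbb R^{n-1}$, and $t_+=\max\{t,0\}$. Put $\mathcal DF=D^dF(y)(v^d)/d!$. At smooth points, this is the coefficient of $\tau^d$ in $F(y+\tau v)$. Inequalities for $\mathcal DF$ are meant for a.e. $y$ and all $v\in V$. Steps 1–3 treat $s=2$ and odd $k$, so $d$ is even there.

*Step 1: a local model.* For $\rho\le1/2$ and $\lambda\in[1/2,3/4]$, put

$$p(y)=y_1-\lambda+\rho^2-|z|^2,\qquad G_\lambda(y)=(y_1-\lambda)_+^d-p(y)_+^d,$$

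$$E_\lambda=\{y:\ |z|^2-\rho^2<y_1-\lambda<0\}.$$

The function $G_\lambda$ is $C^{k,1}$, vanishes for $y_1\le1/4$, and satisfies $G_\lambda(e_1)\le-4^{-k}\rho^2$. Moreover,

$$E_\lambda\subset\{1/4\le|y|\le1,\ |z|\le\rho\},\qquad|E_\lambda|\le c\rho^{n+1}.$$

We have $p(y+\tau v)=p(y)+\tau(a-2\langle z,b\rangle)-\tau^2|b|^2$. Hence, for $|y|\le4$ and uniformly in $\rho$ and $\lambda$,

$$\mathcal D(p^d)=a^d-2d\,a^k\langle z,b\rangle+O(|b|^2|v|^{d-2}).$$

Since $\mathbf 1_{\{y_1>\lambda\}}-\mathbf 1_{\{p>0\}}\ge-\mathbf 1_{E_\lambda}$ a.e., it follows that

$$\mathcal DG_\lambda\ge-\mathbf 1_{E_\lambda}|v|^d-c|z||b||v|^k-c|b|^2|v|^{d-2}.$$

To absorb the last two terms, let $H(y)=|z|^2y_1^d+N|z|^2|y|^{d-2}$. This polynomial vanishes on the first axis, and

$$\mathcal DH=|z|^2a^d+2d\,y_1\langle z,b\rangle a^k+\tbinom d2y_1^2|b|^2a^{d-2}+N|b|^2|v|^{d-2}.$$

Using $a^d\ge|v|^d-\frac d2|b|^2|v|^{d-2}$, we obtain, for $|y|\le4$,

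$$\mathcal D(G_\lambda+H)\ge-\mathbf 1_{E_\lambda}|v|^d+|v|^{d-2}\big(|z|^2|v|^2-c|z||b||v|+(N-c)|b|^2\big).$$

The expression in parentheses is nonnegative for a suitable $N=N(n,k)$.

For a probability measure $\nu$ on $[1/2,3/4]$, put

$$F_0=H+\int G_\lambda\,\mathrm d\nu(\lambda),\qquad\beta=\int\mathbf 1_{E_\lambda}\,\mathrm d\nu(\lambda).$$

Then $\mathcal DF_0\ge-\beta|v|^d$ on $B(0,4)$, and the derivatives of $F_0$ up to order $d$ are bounded there by $c$.

*Step 2: extension to $\mathbb R^n$.* Let

$$\Phi(y)=\int_{|\xi|=1}(\langle y,\xi\rangle-2)_+^d\,\mathrm d\xi,\qquad\text{so that}\qquad\mathcal D\Phi=\int_{|\xi|=1,\ \langle y,\xi\rangle>2}\langle v,\xi\rangle^d\,\mathrm d\xi.$$

Thus $\Phi=0$ on $B(0,2)$, $\|D^d\Phi\|\le c$, and $\mathcal D\Phi\ge0$. For $|y|\ge3$, the domain of integration contains a spherical cap of fixed size, so $\mathcal D\Phi\ge|v|^d/c$.

Fix $\chi\in C_c^\infty(B(0,4))$ equal to $1$ on $B(0,3)$. Put $\alpha=4^{-k}/2$ and

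$$F=\chi F_0+N'\Phi+\alpha\rho^2|y|^d.$$

Choose $N'=N'(n,k)$ so large that $\mathcal D(\chi F_0+N'\Phi)\ge0$ for $|y|\ge3$. The derivatives of $F$ of order at most $k$ vanish at $0$. Hence, on all of $\mathbb R^n$,

$$\mathcal DF\ge(\alpha\rho^2-\beta)|v|^d,\qquad\|D^iF(y)\|\le c|y|^{d-i}\ \ (0\le i\le d).\tag{12}$$

Also, $F(e_1)\le-\alpha\rho^2$.

*Step 3: repetition at sparse scales.* We interpolate slowly between rescaled copies of $F$; compare the constructions of prescribed generalized Jacobians in [17]. Fix a nonnegative $\phi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\phi(t+j)=1$. For $\ell\ge2$, put $r_j=\exp(-j\ell)$, $\phi_j(y)=\phi(j+\ell^{-1}\log|y|)$, and

$$f(y)=\sum_{j\in\mathbb Z}\phi_j(y)\,r_j^dF(y/r_j),\qquad f(0)=0.$$

At most two terms are nonzero near each $y\ne0$, and $\|D^i\phi_j(y)\|\le c\,\ell^{-1}|y|^{-i}$ for $1\le i\le d$. Leibniz's rule and (12) give $\|D^if(y)\|\le c|y|^{d-i}$ for $i\le d$, and

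$$\Big\|D^df(y)-\sum_j\phi_j(y)\,D^dF(y/r_j)\Big\|\le c/\ell.$$

In particular, $f$ is $C^{k,1}$. Since $f(r_je_1)=r_j^dF(e_1)$, property (a) holds for $\gamma\le\alpha$.

Take $\gamma\le\alpha/2$, and choose $\ell$ with $c/\ell\le\alpha\rho^2/2$. With $\tilde\beta(y)=\sum_j\beta(y/r_j)$, we get

$$\mathcal Df\ge(\alpha\rho^2/2-\tilde\beta)|v|^d.$$

Adding $\tilde\beta\,D^d|y|^d$ to $D^df$ therefore gives an element of $K_\rho$, so $\operatorname{dist}(D^df,K_\rho)\le c\tilde\beta$. The terms of $\tilde\beta$ are supported in disjoint annuli. For all $r>0$ and $q\ge1$, it follows that

$$\operatorname{av}_{B(0,r)}\tilde\beta^q\le cr^{-n}\sum_{r_j\le4r}r_j^n\int\beta^q\le c\int\beta^q.$$

If $\nu$ is a point mass, then $\tilde\beta$ is an indicator function and $\int\beta\le c\rho^{n+1}$. This gives $f_1$. If $\nu$ is uniform, then $\beta\le4\rho^2$ and its support has measure at most $c\rho^{n-1}$. This gives $f_2$.

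*Step 4: $s=2$ and even $k$.* Let $\hat f_1,\hat f_2$ be the functions just constructed for $k+1$ in place of $k$, and put $f_i=\partial\hat f_i/\partial y_1$. The contraction $A\mapsto A(e_1,\cdot,\dots,\cdot)$ does not increase norms, and it maps the set $K_\rho$ of order $d+1$ into that of order $d$. This proves (b), (c), and the first two assertions of (a). The last assertion of (a) follows from the mean value theorem, since $\hat f_i(te_1)=tf_i(t'e_1)$ for some $t'\in(0,t)$.

*Step 5: $s=d$.* Let $\Gamma_\rho=\{y:|z|\le\rho y_1\}$. Fix a smooth $\chi_0$ with compact support in the unit ball of $\mathbb R^{n-1}$ and $\chi_0(0)=1$. Put

$$g_\rho(y)=\rho^dy_1^d\,\chi_0\Big(\frac z{\rho y_1}\Big)\quad(y_1>0),\qquad g_\rho(y)=0\quad(y_1\le0).$$

The function $g_1$ is smooth off $0$ and positively homogeneous of degree $d$. Since $g_\rho(y)=\rho^dg_1(y_1,z/\rho)$, there is $N=N(n,k)$ such that $\|D^dg_\rho\|\le c$ and

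$$|\mathcal Dg_\rho|\le N(\rho^d|a|^d+|b|^d)\,\mathbf 1_{\Gamma_\rho}.$$

Define

$$f_2=N|z|^d+\tfrac12\rho^d|y|^d-g_\rho\quad(k\text{ odd}),\qquad f_2=\tfrac12\rho^dy_1^d-g_\rho\quad(k\text{ even}).$$

Put $\kappa=N\rho^d$, which is less than $1$ for small $\rho$. In both cases,

$$\mathcal Df_2\ge\tfrac12\rho^d|v|^d-\kappa\mathbf 1_{\Gamma_\rho}a^d,\qquad f_2(te_1)=-\tfrac12\rho^dt^d\quad(t>0).\tag{13}$$

As $\Theta(\Gamma_\rho,0)\le c\rho^{n-1}$, the function $f_2$ satisfies (a) and (c) for $\gamma\le1/4$. By homogeneity, $D^kf_2$ is directionally differentiable at $0$.

To obtain $f_1$, we concentrate the negative term in (13) on thin slices. Let $Z$ be the set of $t>0$ for which the fractional part of $1/t$ is less than $\kappa$. Summing the lengths $\kappa/(j(j+\kappa))$ of its intervals gives $|Z\cap(0,t)|=\kappa t+O(t^2)$. Hence

$$W(t)=d\int_0^t(t-\tau)^k\big(\kappa-\mathbf 1_Z(\tau)\big)\,\mathrm d\tau$$

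satisfies $W^{(d)}=d!\,(\kappa-\mathbf 1_Z)$ a.e. and $W^{(i)}(t)=O(t^{d-i+1})$ for $i\le k$.

Let $\phi:\mathbb R^n\setminus\{0\}\to[0,1]$ be smooth, positively homogeneous of degree $0$, equal to $1$ on $\Gamma_\rho$, and zero outside $\Gamma_{2\rho}$. Put $f_1=f_2+\phi(y)W(y_1)$ and $f_1(0)=0$. As $y\to0$, with implied constants that may depend on $\rho$,

$$D^i(f_1-f_2)=O(|y|^{d-i+1})\ \ (i\le k),\qquad D^d(f_1-f_2)=\phi\,\big(\kappa-\mathbf 1_Z(y_1)\big)D^d(y_1^d)+O(|y|).$$

Thus $f_1$ satisfies (a), and $D^kf_1$ is directionally differentiable at $0$. By (13), $\mathcal Df_1\ge\rho^d|v|^d/4$ near $0$ outside $\Gamma_{2\rho}\cap\{y_1\in Z\}$. This set has upper density at most $c\kappa\rho^{n-1}$, which proves (b). □

**Corollary 11.** *Let $n\ge2$ and $k\ge1$.*

*(i) For each $1\le q<\infty$, the exponent $\theta$ in (7), and in both cases of (8), cannot be replaced by any $\theta'\in(\theta,1]$. The exponent in (9) cannot be increased.*

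*(ii) If $c_0$ in (10) is replaced by a suitable larger constant depending only on $n$ and $k$, then Theorem 7(i) fails for every sufficiently small ratio $\eta/L$. The point $\bar x$ need not even be a local minimizer of a real function. For odd $k$, this happens in the unconstrained problem.*

*Proof.* Both functions in Theorem 10 have $\omega\le c$ and $e(K_\rho)\ge\gamma\rho^s$.

For $f_2$, we have $\Delta_q(K_\rho)\le c\rho^{s/\theta}$. Estimate (8) with $\theta'$ would give $\rho^s=O(\rho^{s\theta'/\theta})$ as $\rho\downarrow0$, which is false. Estimate (7) with $\theta'$ would imply (8) with $\theta'$ and $s=2$, so it fails too. The function $f_1$ treats (9) in the same way.

For (ii), take $f_1$ with $C=\mathbb R_+$, $c^*=1$, $\eta=\gamma\rho^s$, and $L=c$. The exceptional set has upper density at most $c(\eta/L)^{(n+s-1)/s}$, while $f_1$ takes negative values arbitrarily close to $0$. □
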